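# Data-Driven Incremental GAS Certificate of Homogeneous Networks: A Short Proof, and Why the Test Cannot Be Passed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaker, Angeli and Lavaei build a scenario optimization program (SOP) from noisy samples of an unknown subsystem that is homogeneous of degree one. Their main theorem states that a solution is an incremental input-to-state stability (δ-ISS) Lyapunov function if it passes a test involving Lipschitz constants and the covering radius of the data. We give a short proof under the same assumptions: bounded noise, a Lipschitz measured map, and a continuously differentiable candidate that is homogeneous of degree two. The proof examines a single sample and shows that the test always fails. The theorem is therefore true as stated, but vacuously so. We also condense the original argument into a direct proof that does not use this fact and gives an error bound at every feasible point of the SOP. We then derive the accompanying small-gain theorem for incremental global asymptotic stability (δ-GAS). Finally, we show that the gain reported in the original case study is invalid, although that network is indeed δ-GAS.

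## 1 Introduction

Incremental stability requires the trajectories of a system to approach one another, and it can be certified by a Lyapunov function of a pair of states (Angeli 2002). When the dynamics are unknown, the Lyapunov inequalities can be checked at only finitely many samples. A correctness guarantee must then carry them to all other points. Zaker, Angeli & Lavaei (2025), cited below as ZAL, give such a guarantee for homogeneous subsystems observed through noise (their Theorem 5.1). They combine it with a small-gain condition to certify δ-GAS of a network (their Theorem 6.1).

**State of the art.** The usual route from samples to a continuum is a covering argument: an inequality holds everywhere if it holds at the samples with a margin equal to a Lipschitz constant times the covering radius. See Bobiti & Lazar (2016) for known models and Hsieh et al. (2025) for black-box systems. No margin is available at an equilibrium, and these works, like Tacchi et al. (2023), remove a neighborhood of it. For homogeneous systems one can instead work on the unit sphere (Lavaei & Angeli 2023). Basu et al. (2025) apply a covering argument to δ-ISS Lyapunov functions with noise-free data.

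The only proof of the ZAL theorem that we know is the original one. It relates three optimization programs (robust, noise-free and noisy). It uses a lemma on gradient growth, a lemma transferring solutions between programs, and a long chain of covering estimates.

**Original contribution.** Our proof rests on one observation. In the incremental problem, the role of the equilibrium is played by the *diagonal*, where the two states and the two inputs coincide, and the unit sphere meets the diagonal. The obstruction at equilibria is known from the works above, but we have not seen it applied to this theorem.

1. We prove the theorem, with its original constants, from one sample near the diagonal and Euler's identity (Theorem 5.1). The proof needs no auxiliary program and no estimate of the noise or of the true dynamics. It shows that the hypothesis of the theorem is never met.
2. We give a second, independent proof that derives the Lyapunov inequalities directly (Theorem 5.3). This is the covering argument of ZAL, reduced to one step and stated without the unsatisfiable hypothesis, so the quantitative content of their proof is retained.
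3. We show that, whenever the noise stays strictly below its bound, no change of constants can make the test both correct and passable (Proposition 5.5).

Section 6 proves the network theorem by the standard sum-type argument, and Section 7 revisits the case study. No result of ZAL is used in any proof.

## 2 Problem Description

### 2.1 Notation and Preliminaries

All norms are Euclidean, and a tuple of vectors is identified with the stacked vector. A map $h$ is *homogeneous of degree $k$* if $h(\lambda y)=\lambda^k h(y)$ for all $y$ and all $\lambda>0$. The class $\mathcal{KL}$ has its usual meaning.

### 2.2 Discrete-Time Nonlinear Homogeneous Networks

**Definition 2.1.** A *network* $\Sigma$ consists of subsystems
$$
\Sigma_i:\quad x_i(k+1)=f_i(x_i(k),w_i(k)),\qquad i=1,\dots,\mathcal M,
$$
where $f_i:\mathbb R^{n_i}\times\mathbb R^{p_i}\to\mathbb R^{n_i}$, with $n_i,p_i\ge1$, is Lipschitz and homogeneous of degree one. The internal input $w_i$ stacks the states $x_j$, or some of their coordinates, for $j$ in a set $\mathcal J_i$ of neighbors of $i$. We write the resulting dynamics as $x(k+1)=F(x(k))$.

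**Definition 2.2.** The network is *δ-GAS* if there is $\beta\in\mathcal{KL}$ such that any two solutions satisfy $\|x(k)-x'(k)\|\le\beta(\|x(0)-x'(0)\|,k)$ for all $k\ge0$.

## 3 δ-ISS Properties of Subsystems

Sections 3–5 concern one subsystem at a time, so we drop the index $i$. To a point $\mathcal Q=(x,w,x',w')$ we attach the increments
$$
e=x-x',\qquad u=w-w',\qquad v=f(x,w)-f(x',w').
$$
The map $\mathcal Q\mapsto(e,u)$ is linear. Since $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$, it satisfies
$$
\|(e,u)\|\le\sqrt2\,\|\mathcal Q\|. \tag{3.1}
$$

**Definition 3.1.** Let $\mathcal S:\mathbb R^n\to\mathbb R$ be homogeneous of degree two. It is a *δ-ISS Lyapunov function*, with constants $\underline\alpha,\overline\alpha>0$, $\gamma\in(0,1)$ and $\rho\ge0$, if for every $\mathcal Q$,
$$
\underline\alpha\|e\|^2\le\mathcal S(e)\le\overline\alpha\|e\|^2, \tag{3.2a}
$$
$$
\mathcal S(v)\le\gamma\mathcal S(e)+\rho\|u\|^2. \tag{3.2b}
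$$

## 4 Data-Driven Construction of δ-ISS Lyapunov Functions

This section recalls the setting of ZAL. The candidate is $\mathcal S=\sum_{j=1}^r q^j\varphi^j$, where the basis functions $\varphi^j$ are continuously differentiable and homogeneous of degree two. Put
$$
L=\max_{\|e\|=1}\|\nabla\mathcal S(e)\|,\qquad \bar L^j=\max_{\|e\|=1}\|\nabla\varphi^j(e)\|.
$$
Differentiating $\mathcal S(\lambda e)=\lambda^2\mathcal S(e)$ in $e$ gives $\nabla\mathcal S(\lambda e)=\lambda\nabla\mathcal S(e)$. Differentiating it in $\lambda$ at $\lambda=1$ gives Euler's identity $2\mathcal S(e)=\nabla\mathcal S(e)^\top e$. Hence
$$
\|\nabla\mathcal S(e)\|\le L\|e\|,\qquad |\mathcal S(e)|\le\tfrac L2\|e\|^2. \tag{4.1}
$$

**Assumption 4.1.** On the closed unit ball of $\mathbb R^n\times\mathbb R^p$, the measured map $\hat f$ satisfies $\|\hat f-f\|\le\mathsf d$ and has Lipschitz constant $\ell$ (written $\mathscr L^{\hat f}$ in ZAL).

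The normalized data form a finite nonempty family of unit vectors $\mathcal Q^z=(x^z,w^z,x'^z,w'^z)$. Their increments are $e^z$ and $u^z$, and $e^z\ne0$. ZAL index these vectors by pairs of measurements, but this structure is not needed here. Define
$$
\hat v^z=\hat f(x^z,w^z)-\hat f(x'^z,w'^z),\qquad
\varepsilon=\max_{\|\mathcal Q\|=1}\min_z\|\mathcal Q-\mathcal Q^z\|.
$$
The covering radius $\varepsilon$ is positive, because the sphere is infinite.

The noisy SOP minimizes $\mu_1+\mu_2+\mu_3+\mu_4$ subject to, for all $z$,
$$
\underline\alpha\|e^z\|^2-\mathcal S(e^z)\le\mu_1, \tag{4.2a}
$$
$$
\mathcal S(e^z)-\overline\alpha\|e^z\|^2\le\mu_2, \tag{4.2b}
$$
$$
\mathcal S(\hat v^z)-\gamma\mathcal S(e^z)-\rho\|u^z\|^2+2\mathsf d\hat L\big(\|\hat v^z\|+2\mathsf d\big)\le\mu_3, \tag{4.2c}
$$
together with
$$
|q^j|\le\bar q^j,\qquad \textstyle\sum_j\bar q^j\bar L^j\le\hat L,\qquad \rho\le(1-\gamma)\mu_4. \tag{4.2d}
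$$
The decision variables are the $\mu_j$, $q^j$ and $\bar q^j$, along with $\hat L>0$, $\underline\alpha,\overline\alpha\ge1$, $\gamma\in(0,1)$ and $\rho\ge0$. By (4.2d) and the triangle inequality, $L\le\hat L$.

## 5 Correctness Guarantees

As $\mathcal Q$ ranges over the unit sphere, $(x,x')$ ranges over the closed unit ball. Let $\mathscr L^{\mathcal S}$, $\mathscr L^1$ and $\mathscr L^2$ be Lipschitz constants, with respect to $(x,x')$ on this ball, of $\mathcal S(e)$, $\underline\alpha\|e\|^2-\mathcal S(e)$ and $\mathcal S(e)-\overline\alpha\|e\|^2$, respectively.

At $(x,x')=(a,0)$, the gradient of $\mathcal S(x-x')$ is $(\nabla\mathcal S(a),-\nabla\mathcal S(a))$. Maximizing its norm over unit vectors $a$ gives
$$
\mathscr L^{\mathcal S}\ge\sqrt2\,L. \tag{5.1}
$$
Following ZAL, put
$$
\mathscr L^3=4\ell L(2\mathsf d+\ell\varepsilon)+2\ell L\max_z\|\hat v^z\|+\gamma\mathscr L^{\mathcal S}+4\sqrt2\,\rho, \tag{5.2}
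$$
and abbreviate
$$
\nu_j=\mu_j+\mathscr L^j\varepsilon,\qquad j=1,2,3.
$$

**Theorem 5.1** (ZAL, Theorem 5.1). *Under Assumption 4.1, take any feasible point of the SOP (4.2), for example an optimal one. If*
$$
\nu_1\le0,\qquad\nu_2\le0,\qquad\nu_3\le0, \tag{5.3}
$$
*then $\mathcal S$ is a δ-ISS Lyapunov function with constants $\underline\alpha,\overline\alpha,\gamma,\rho$.*

**Proof.** We show that (5.3) cannot hold. Choose a unit vector $\mathcal Q$ with $x=x'$ and $w=w'$, and a sample with $\|\mathcal Q^z-\mathcal Q\|\le\varepsilon$. Applying (3.1) to $\mathcal Q^z-\mathcal Q$ and to $\mathcal Q^z$ bounds $\|(e^z,u^z)\|$ both by $\sqrt2\,\varepsilon$ and by $\sqrt2$. Therefore
$$
\|e^z\|^2+\|u^z\|^2\le2\varepsilon,\qquad
\|\hat v^z\|^2\le\ell^2\|(e^z,u^z)\|^2\le2\ell^2\varepsilon^2.
$$
Drop the nonnegative noise term from (4.2c) and use (4.1) to get
$$
\mu_3\ge-L\ell^2\varepsilon^2-\gamma L\varepsilon-2\rho\varepsilon.
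$$
On the other hand, (5.1) and (5.2) give
$$
\mathscr L^3\varepsilon\ge4L\ell^2\varepsilon^2+\sqrt2\,\gamma L\varepsilon+4\sqrt2\,\rho\varepsilon.
$$
Adding the two inequalities yields
$$
\nu_3\ge(\sqrt2-1)\gamma L\varepsilon. \tag{5.4}
$$
If $L>0$, then $\nu_3>0$. If $L=0$, then $\mathcal S\equiv0$ by (4.1), and (4.2a) gives $\nu_1\ge\mu_1\ge\underline\alpha\|e^z\|^2>0$. In both cases (5.3) fails. ∎

**Remark 5.2.** The proof shows that Theorem 5.1 is vacuous, for every data set and even when $\mathsf d=0$. Keeping the samples off the diagonal, as ZAL do, does not help, because $\varepsilon$ still accounts for the diagonal. Deleting the diagonal from the definition of $\varepsilon$ does not help either, because the rest of the sphere is dense.

In their Remark 5.4, ZAL compute the Lipschitz constants from gradients in $e$ over $\|e\|\le\sqrt2$, rather than from gradients in $(x,x')$. This gives $\mathscr L^{\mathcal S}=\sqrt2L$. The proof above covers those values too, since it uses only (5.1) and $\mathscr L^1\ge0$. □

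### 5.1 A Direct Proof with an Unconditional Bound

We now prove Theorem 5.1 again, without using the inconsistency of (5.3). The argument is the covering estimate of ZAL, applied directly to the noisy constraints.

**Theorem 5.3.** *Under Assumption 4.1, every feasible point of (4.2) satisfies, for all $\mathcal Q$,*
$$
\begin{aligned}
\underline\alpha\|e\|^2-\mathcal S(e)&\le\nu_1\|\mathcal Q\|^2,\\
\mathcal S(e)-\overline\alpha\|e\|^2&\le\nu_2\|\mathcal Q\|^2,\\
\mathcal S(v)-\gamma\mathcal S(e)-\rho\|u\|^2&\le\nu_3\|\mathcal Q\|^2.
\end{aligned}
$$
*In particular, (5.3) implies (3.2).*

**Proof.** Both sides of each inequality are homogeneous of degree two, so we may assume $\|\mathcal Q\|=1$. Choose $z$ with $\|\mathcal Q-\mathcal Q^z\|\le\varepsilon$. The first two inequalities follow from (4.2a), (4.2b) and the definitions of $\mathscr L^1$ and $\mathscr L^2$.

Assumption 4.1 gives $\|f(x,w)-\hat f(x^z,w^z)\|\le\mathsf d+\ell\varepsilon$, and likewise for the primed variables. Thus $\|v-\hat v^z\|\le t$, where $t=2\mathsf d+2\ell\varepsilon$. By (4.1), $\|\nabla\mathcal S\|\le L(\|\hat v^z\|+t)$ on the segment from $\hat v^z$ to $v$. Hence
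$$
\begin{aligned}
\mathcal S(v)-\mathcal S(\hat v^z)&\le Lt\,(\|\hat v^z\|+t)\\
&=2\mathsf dL(\|\hat v^z\|+2\mathsf d)+\big(4\ell L(2\mathsf d+\ell\varepsilon)+2\ell L\|\hat v^z\|\big)\varepsilon.
\end{aligned}
$$
The definition of $\mathscr L^{\mathcal S}$ and (3.1) give
$$
\gamma\mathcal S(e^z)-\gamma\mathcal S(e)\le\gamma\mathscr L^{\mathcal S}\varepsilon,
$$
$$
\rho\|u^z\|^2-\rho\|u\|^2\le\rho\,\|u^z+u\|\,\|u^z-u\|\le4\rho\varepsilon.
$$
Add these three inequalities to (4.2c). Since $L\le\hat L$, the noise term of (4.2c) absorbs $2\mathsf dL(\|\hat v^z\|+2\mathsf d)$. The remaining coefficient of $\varepsilon$ is at most $\mathscr L^3$, which proves the third inequality. ∎

**Remark 5.4.** Theorem 5.3 is informative even when $\nu_3$ is positive. Suppose that $\mathcal S$ satisfies (3.2a), a condition that does not involve $f$. Then $L>0$, so $\nu_3>0$ by (5.4). Taking $x'=0$ and $w'=0$, and using $f(0,0)=0$, we obtain
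$$
\mathcal S(f(x,w))\le(\gamma+\nu_3/\underline\alpha)\,\mathcal S(x)+(\rho+\nu_3)\|w\|^2.
$$
If $\nu_3<(1-\gamma)\underline\alpha$, this is an ordinary, non-incremental ISS Lyapunov inequality. □

### 5.2 Changing the Constants Does Not Repair the Test

Inequality (3.2b) restricts the slopes of $f$, whereas Assumption 4.1 restricts only its values. The next result makes this mismatch precise.

**Proposition 5.5.** *Let Assumption 4.1 hold with*
$$
\tau:=\mathsf d-\max_{\|(x,w)\|\le1}\|\hat f(x,w)-f(x,w)\|>0.
$$
*Let $\mathcal S$ satisfy (3.2a), and fix $\gamma$ and $\rho$. Then some Lipschitz map $\tilde f$, homogeneous of degree one, satisfies Assumption 4.1 with the same $\hat f,\mathsf d,\ell$ and violates (3.2b).*

**Proof.** Fix a unit vector $a\in\mathbb R^n$. For $K>0$, put
$$
\tilde f(x,w)=f(x,w)+\min\{\tau\|x\|,K\|w\|\}\,a.
$$
This map is Lipschitz and homogeneous of degree one. On the unit ball it is within $\tau$ of $f$, hence within $\mathsf d$ of $\hat f$.

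Take $x=x'=a$, $w'=0$ and $\|w\|=\tau/K$. As $K\to\infty$, the increment $\tilde f(a,w)-\tilde f(a,0)$ tends to $\tau a$. By (3.2a), the left side of (3.2b) therefore has lower limit at least $\underline\alpha\tau^2$. The right side equals $\rho\tau^2/K^2$, which tends to zero. ∎

In this situation, a test that sees only $\hat f$, $\mathsf d$ and $\ell$, and is correct for all admissible dynamics, must reject every proposed triple $(\mathcal S,\gamma,\rho)$.

## 6 Incremental GAS Certificate for Interconnected Network

The network theorem does not depend on how the subsystem certificates were found. We state it in that generality, in which it contains Theorem 6.1 of ZAL and is not vacuous. The proof is the standard sum-type small-gain argument, which ZAL also use; see, for example, Dashkovskiy et al. (2011). Define
$$
\zeta_j=-(1-\gamma_j)+\sum_{i:\,j\in\mathcal J_i}\frac{\rho_i}{\underline\alpha_j}.
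$$
These are the entries of $\mathbf 1^\top(-\Gamma+\Delta)$ in the notation of ZAL.

**Theorem 6.1.** *Suppose that each $\Sigma_i$ has a δ-ISS Lyapunov function $\mathcal S_i$ with constants $\underline\alpha_i,\overline\alpha_i,\gamma_i,\rho_i$, and that $\zeta_j<0$ for all $j$. Choose any $\zeta\in(-1,0)$ with $\zeta\ge\max_j\zeta_j$. Put $\underline\alpha=\min_i\underline\alpha_i$ and $\overline\alpha=\max_i\overline\alpha_i$. Then $\mathcal V(x,x')=\sum_i\mathcal S_i(x_i-x_i')$ is homogeneous of degree two and satisfies*
$$
\underline\alpha\|x-x'\|^2\le\mathcal V(x,x')\le\overline\alpha\|x-x'\|^2,\qquad
\mathcal V(F(x),F(x'))\le(1+\zeta)\mathcal V(x,x').
$$
*Moreover, $\Sigma$ is δ-GAS.*

**Proof.** Homogeneity is inherited from the $\mathcal S_i$, and summing (3.2a) gives the two-sided bound. Since $\|u_i\|^2\le\sum_{j\in\mathcal J_i}\|e_j\|^2\le\sum_{j\in\mathcal J_i}\mathcal S_j(e_j)/\underline\alpha_j$, summing (3.2b) gives
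$$
\mathcal V(F(x),F(x'))\le\sum_j(1+\zeta_j)\mathcal S_j(e_j)\le(1+\zeta)\mathcal V(x,x').
$$
Iterating shows that Definition 2.2 holds with $\beta(s,k)=\sqrt{\overline\alpha/\underline\alpha}\,(1+\zeta)^{k/2}s$. ∎

## 7 Case Study: Controlled Duffing Oscillator Network

ZAL report an example that passes (5.3), so we must reconcile it with Section 5. It is a ring of $10000$ copies of
$$
f(x,w)=\begin{bmatrix}0.03&0.01\\-0.01&0.03\end{bmatrix}x+\begin{bmatrix}0\\0.01\|x\|+0.001w\end{bmatrix},
$$
where $w$ is the first coordinate of the preceding subsystem. The reported certificate is $\mathcal S(e)=e_1^2+1.5e_2^2$, with $\gamma=0.999$ and $\rho=10^{-7}$. The reported test values are $L=3$, $\varepsilon=0.1795$ and $\nu_3=-0.2251$.

These values cannot all be correct, because (5.4) gives $\nu_3>0.22$. The certificate also fails a direct check that is independent of Section 5. For $x=x'$ and $u\ne0$, we have $v=(0,0.001u)$, so
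$$
\mathcal S(v)=1.5\times10^{-6}u^2>10^{-7}u^2=\gamma\mathcal S(0)+\rho u^2.
$$

The network is nevertheless δ-GAS, as the model shows. The matrix above has norm $\sqrt{0.001}<0.032$, so $\|v\|\le0.042\|e\|+0.001|u|$. Consequently,
$$
\mathcal S(v)\le1.5\|v\|^2\le3\big(0.042^2\|e\|^2+10^{-6}u^2\big)\le0.006\,\mathcal S(e)+3\times10^{-6}u^2.
$$
Theorem 6.1 applies with $\underline\alpha_j=1$, $\overline\alpha_j=1.5$ and $\zeta_j=-0.994+3\times10^{-6}<0$.

## 8 Conclusion

The correctness guarantee of ZAL follows from Euler's identity at one sample near the diagonal, and this proof shows that its test cannot be passed. A one-step covering estimate proves the same theorem directly and gives a bound valid at every feasible point. The small-gain step applies to any valid subsystem certificates. Obtaining such certificates from noisy data calls for further information, such as bounds on the slopes of the true dynamics or of the noise.
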